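# Exact rates of strong approximation for classes with polynomial discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** How closely can an empirical process be coupled with a Brownian bridge? For halfspaces, this question arises in the study of Tukey's depth. Let $0<\alpha<1/2$. We prove that a countable, uniformly bounded class of functions admits couplings with mean error $O(n^{\alpha-1/2})$, uniformly over all distributions, if and only if its combinatorial discrepancy is $O(n^\alpha)$. No logarithm is lost in either direction, and no smoothness or Vapnik–Chervonenkis condition is imposed. The same rate then holds for all partial sums simultaneously, with probability $1-\exp(-n^c)$, and also almost surely. For halfspaces in $\mathbb R^d$, $d\ge2$, the rate is $n^{-1/(2d)}$ for every distribution, and it cannot be improved for Gaussian data. The main step is a coupling of random signs with Gaussian variables under a vector balancing condition. It includes a coupling version of Spencer's "six standard deviations" theorem.

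## 1. Introduction

Strong approximations replace an empirical process by a Gaussian process on the same probability space, so that every Lipschitz functional of the former can be studied through the latter. Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and empirical measure $P_n$, and let $\mathcal F$ be a class of functions. Put $F_n=\sqrt n(P_n-P)$. Let $G$ be a $P$-Brownian bridge, the centered Gaussian process on $\mathcal F$ with the covariance of $F_n$. The aim is to make
$$\|F_n-G\|_{\mathcal F}=\sup_{f\in\mathcal F}|F_n(f)-G(f)|$$
as small as possible.

For half-lines, Komlós, Major and Tusnády (1975) found the optimal rate $n^{-1/2}\log n$. Their dyadic scheme was extended by Massart (1989), Koltchinskii (1994), Rio (1994) and Cattaneo and Yu (2024). For example, Rio's theorem gives $n^{-1/(2d)}\log^{1/2}n$ for VC-type classes of bounded variation, when $P$ has a regular density on $[0,1]^d$. The preprint [PB] (2026) obtains exact rates, without logarithms, for certain Hölder-type classes on the cube. The bounds for arbitrary distributions due to Dudley and Philipp (1983), Berthet and Mason (2006) and Cattaneo, Masini and Underwood (2026) have smaller exponents.

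Our starting point is the work of Minsker and Shen (2024) on Tukey's median. Their analysis of the depth process rests on a coupling for halfspaces through the origin. For Gaussian data and $d\ge3$, its error is of order $n^{-1/(2(d-1))}\log^{3/2}n$. Apart from the logarithm, this is $n^{-1/2}$ times the bound of Matoušek (1995) for the *discrepancy*
$$\operatorname{disc}_n(\mathcal F)=\sup_{x_1,\dots,x_n}\ \min_{a\in\{-1,1\}^n}\Big\|\sum_{i=1}^na_i\delta_{x_i}\Big\|_{\mathcal F}$$
of that class. Discrepancy methods also underlie the lower bounds of Beck (1985) for couplings. One is led to ask: *is discrepancy the only obstruction to strong approximation?*

We show that it is, up to a constant factor and in the worst case over $P$, whenever the discrepancy grows like $n^\alpha$ with $0<\alpha<1/2$ (Theorem 2.2). The upper bound (Theorem 2.1) covers all partial sums of independent observations and gives an almost sure invariance principle at the same rate. For halfspaces, it removes the logarithms and the regularity assumptions from the results above (Corollary 2.1). Lower bounds are proved in Section 3, and the regimes that we do not settle are described in Section 4.

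### 1.1. Notation

We write $[n]=\{1,\dots,n\}$ and $|x|$ for the Euclidean norm. The least number of Euclidean balls of radius $r$ that cover $K$ is $\mathcal N(K,r)$. For an $n\times n$ matrix $A$, $\|A\|$ is the operator norm and $\|A\|_r=(n^{-1}\operatorname{tr}|A|^r)^{1/r}$ is the *normalized* Schatten norm. The diagonal matrix with diagonal $w$ is $D_w$. A *dyadic number* is one of $1,2,4,\dots$

Throughout, $g$ is a standard Gaussian vector and $\xi$ is a vector of independent random signs. The diagonal matrix with entries $\xi_i1\{i\in A\}$ is $\Xi_A$. By the concentration inequality of Talagrand (1995), convex $\ell$-Lipschitz functions $\Phi_1,\dots,\Phi_m$ of $\xi$ satisfy
$$\|\Phi_1-\mathbb E\Phi_1\|_{L^q}\le C\ell\sqrt q,\qquad \mathbb E\max_j\Phi_j\le\max_j\mathbb E\Phi_j+C\ell\sqrt{\log m}.\tag{1}$$

$W_q$ is the Wasserstein distance for the (semi)norm under consideration, and $q'=q/(q-1)$. We use freely that $W_q^q$ is jointly convex and that $W_q$ does not increase under convolution with a common law. Constants $c,C$ depend only on the exponents $\alpha,\alpha'$ below, unless indicated otherwise.

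## 2. Main results

Call $\psi:[1,\infty)\to(0,\infty)$ *admissible* if, for some $0<\alpha\le\alpha'<1/2$, the function $\psi(x)/x^\alpha$ is nondecreasing and $\psi(x)/x^{\alpha'}$ is nonincreasing. The main example is $\psi(x)=Ax^\alpha$. Unless a specific class is named, $\mathcal F$ is a countable, uniformly bounded class of measurable functions.

### 2.1. Guarantees for general classes

**Theorem 2.1.** *Let $\psi$ be admissible, and assume that $\operatorname{disc}_m(\mathcal F)\le\psi(m)$ for all $m$. Given any distributions $P^1,\dots,P^n$, one can construct on one probability space independent $X_i\sim P^i$ and independent $P^i$-Brownian bridges $G_i$ such that*
$$\Delta_n=\max_{k\le n}\Big\|\sum_{i\le k}(\delta_{X_i}-P^i-G_i)\Big\|_{\mathcal F}$$
*satisfies*
$$\mathbb E\Delta_n\le C\psi(n),\qquad \mathbb P\big(\Delta_n>C\psi(n)\big)\le\exp(-n^c).$$
*For an infinite sequence of distributions, there is a construction with $\limsup_n\Delta_n/\psi(n)\le C$ almost surely.*

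The proof is in Appendix B. To state the converse, let
$$\mathcal C_n(\mathcal F)=\sup_P\ \inf_{\text{couplings}}\mathbb E\|F_n-G\|_{\mathcal F}.$$

**Theorem 2.2.** *For admissible $\psi$, the following are equivalent:*

1. $\operatorname{disc}_n(\mathcal F)=O(\psi(n))$;
2. $\mathcal C_n(\mathcal F)=O(\psi(n)/\sqrt n)$.

*If $\operatorname{disc}_n(\mathcal F)\asymp\psi(n)$, then $\mathcal C_n(\mathcal F)\asymp\operatorname{disc}_n(\mathcal F)/\sqrt n$ as $n\to\infty$. For $\psi(n)=n^\alpha$, conditions 1 and 2 are also equivalent to:*

3. *the absolutely convex hull of $\mathcal F$ has $L^2(Q)$ metric entropy $O(t^{-1/(1-\alpha)})$ at radius $t$, uniformly over finitely supported probability measures $Q$.*

The proof is in Section 3. For earlier bounds on discrepancy in terms of entropy and shattering, see Mendelson (2011).

**Remark 2.1.** Classical entropy estimates and condition 3 give the following bounds for $\mathcal C_n$.

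- For VC-type classes with uniform $L^2$ covering numbers $O(t^{-v})$, $v>2$, the bound is $O(n^{-1/v})$, by Theorem 2.6.9 of van der Vaart and Wellner (1996). The exponent of Berthet and Mason (2006) is $1/(2+5v)$.
- For Hölder balls of smoothness $s\in(d/2,d)$ on $[0,1]^d$, it is $O(n^{1/2-s/d})$.
- For convex $1$-Lipschitz functions $[0,1]^3\to[-1,1]$, it is $O(n^{-1/6})$, by Bronshtein (1976).

Let $H(z,u)=\{x:\langle x-z,u\rangle\ge0\}$. For halfspaces, $G$ denotes the version with $L^2(P)$-continuous paths.

**Corollary 2.1 (Halfspaces).** *Let $d\ge2$ and let $P$ be any distribution on $\mathbb R^d$. There is a coupling such that*
$$\sup_{z,u}|(F_n-G)(H(z,u))|\le C(d)\,n^{-1/(2d)}$$
*in the mean and with probability at least $1-\exp(-n^{c(d)})$. If $d\ge3$ and $P$ has a density, the same holds for $\sup_u|(F_n-G)(H(0,u))|$ with the rate $n^{-1/(2(d-1))}$.*

*Proof.* Matoušek (1995) proved that a class of sets with $O(m^v)$ traces on any $m$ points, $v>1$, has discrepancy $O(n^{1/2-1/(2v)})$. Here $v=d$ and $v=d-1$, respectively. Apply Theorem 2.1 to the halfspaces with rational coefficients.

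Every closed halfspace is a pointwise limit of rational ones, which gives the first claim. In the second case the sample is almost surely in general position. Every trace of $H(0,u)$ on it is then also realized by rational directions arbitrarily close to $u$. ∎

Both rates are attained by Gaussian data (Theorem 3.2). The second removes the factor $\log^{3/2}n$ from the coupling of Minsker and Shen. The first shows that, for every $P$ and with the same probability, the empirical Tukey depth $D_n(z)=\inf_uP_nH(z,u)$ satisfies
$$\sup_z\Big|D_n(z)-\inf_u\big\{PH(z,u)+n^{-1/2}G(H(z,u))\big\}\Big|\le C(d)\,n^{-\frac12-\frac1{2d}}.$$

### 2.2. Coupling random signs with Gaussian variables

Fix $\alpha\in(0,1/2)$. A seminorm $\|\cdot\|_K$ on $\mathbb R^n$ is *$\alpha$-balanced* if every nonempty $A\subseteq[n]$ supports a real vector $a$ with
$$\sum_i|a_i|=|A|,\qquad\|a\|_K\le|A|^\alpha.$$
Restrictions to coordinate subspaces are again $\alpha$-balanced. So is the norm $\frac12(\|x\|_K+n^{-1}\sum|x_i|)$, which lets us pass from seminorms to norms at the cost of a factor $2$. Below, $\epsilon=\epsilon(\alpha)\in(0,\alpha/4)$ is a constant fixed in Section 2.3.

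**Theorem 2.3.** *For an $\alpha$-balanced seminorm and $2\le q\le2n^\epsilon$, we have $W_q(\xi,g)\le Cn^\alpha$.*

**Corollary 2.2 (Six deviations for couplings).** *There are absolute constants $c,C$ with the following property. For every $n\times n$ matrix $A$ with entries in $[-1,1]$, one can couple $\xi$ and $g$ so that $\max_j|(A\xi-Ag)_j|\le C\sqrt n$ with probability at least $1-\exp(-n^c)$.*

*Proof.* By Spencer (1985), any $m$ columns have a signed sum with sup norm at most $C\sqrt{m\log(2n/m)}\le C'n^{1/4}m^{1/4}$. Apply Theorem 2.3 with $\alpha=1/4$, and then Markov's inequality. ∎

For a Hadamard matrix, $\max_j|(Ag)_j|$ itself has order $\sqrt{n\log n}$. The coupling therefore has to reproduce all the exceptional coordinates of $Ag$.

Theorem 2.3 is deduced in Appendix A from an infinitesimal statement. Let $\|\cdot\|_K$ be a norm, with dual norm $\|\cdot\|_L$ and dual unit ball $L$. For a diagonal matrix $D$, let $[D]_q$ be the least constant such that
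$$|\mathbb E\operatorname{tr}(D\nabla^2f(g))|\le[D]_q\,\big(\mathbb E\|\nabla f(g)\|_L^{q'}\big)^{1/q'}\qquad\text{for all }f\in C_c^\infty(\mathbb R^n).$$
This is a seminorm in $D$. If $D$ vanishes outside a set $A$ of coordinates, conditioning on the other coordinates of $g$ shows that $[D]_q$ is at most its analogue for the restriction of $\|\cdot\|_K$ to $\mathbb R^A$.

**Theorem 2.4.** *For an $\alpha$-balanced norm and any $q\ge2$,*
$$\big\|[\Xi_{[n]}]_q\big\|_{L^q}\le C(n^\alpha+qn^{\alpha-\epsilon}).$$

### 2.3. Proof of Theorem 2.4

**Overview of the proof.** The matrix $\mathbb E\nabla^2f(g)$ is the average diffusion matrix of a martingale that, after normalization, stays in $L$. Such a martingale can move quickly only along a few directions. We describe these directions by the Jacobian of a least squares estimator, which varies slowly with the current position. A net argument then shows that a random diagonal matrix is small when compressed to any of these sets of directions. Since a Hessian is symmetric, the compression can be applied on both sides.

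The adaptive treatment of dangerous directions is inspired by the discrepancy algorithms of Bansal (2010) and Pesenti and Vladu (2023). The localization used for least squares is standard; see Chatterjee (2014).

Put
$$p=\frac1{1-\alpha}\in(1,2),\qquad\gamma=\frac12-\frac1{1+p}>0,\qquad\beta=\frac{2-2\epsilon}{1+\epsilon}.$$
We require $\beta\ge p$ and $5\epsilon\le\gamma$. Lemma 2.4 imposes one more upper bound on $\epsilon$.

**Lemma 2.1.** *Let $L$ be the compact convex set whose support function is a seminorm $\|\cdot\|_K$. If the seminorm is $\alpha$-balanced, then*
$$\log\mathcal N(D_wL,t)\le C_1t^{-p}\qquad\text{for all }t>0,\ |w|=1,$$
*with $C_1=C$. Conversely, this bound implies that $\|\cdot\|_K/(CC_1^{1/p})$ is $\alpha$-balanced. In particular, a sum of two $\alpha$-balanced seminorms is $\alpha$-balanced after division by $C$.*

*Proof.* Let $v(L,t)$ be the largest size of a set that is $t$-shattered by $L$, viewed as a class of functions on $[n]$. If $A$ is $t$-shattered, then $2\|a\|_K\ge t\sum|a_i|$ on $\mathbb R^A$. Hence $v(L,t)\le m(t):=\lfloor(2/t)^p\rfloor$.

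Theorem 1.3 of Rudelson and Vershynin (2006) states that a class with $v(\cdot,4t)\le v(\cdot,t)/2$ for all $t$ has uniform $L^2$ entropy at most $Cv(\cdot,ct)$. Apply it to $L\times\prod_{j\ge1}[0,2j^{-1/p}]$, whose shattering dimension lies between $m(t)$ and $2m(t)$. This proves the first claim.

Conversely, suppose that $\|a\|_K\ge\lambda\sum|a_i|$ on $\mathbb R^A$. Then the projection of $L$ on $\mathbb R^A$ contains $[-\lambda,\lambda]^A$. Comparing volumes, with $w=|A|^{-1/2}1_A$, gives $|A|\le C_1(c\lambda)^{-p}$, as required. Finally, the entropy bound is stable under Minkowski sums. ∎

Multiply the norm by $cn^{1-\alpha}$, so that
$$\log\mathcal N(D_wL,t)\le nt^{-p}\qquad(t>0,\ |w|=1).\tag{2}$$
We will find $I\subseteq[n]$ with $|I|\ge n/2$ such that, in this normalization,
$$\|[\Xi_I]_q\|_{L^q}\le Cn(1+qn^{-\epsilon}).\tag{3}$$
The theorem follows by undoing the normalization, repeating the argument on $[n]\setminus I$, and summing a geometric series.

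First we change the Euclidean structure.

**Lemma 2.2.** *There are mutually orthogonal projections $Q_0,Q_1,\dots$ with sum $\mathrm{Id}$, and a set $I$ with $|I|\ge n/2$, with the following properties. Put*
$$E_k=\sum_{j\ge k}Q_j,\qquad V=\sum_k2^{k(1-\alpha)/2}Q_k,\qquad T=V^{-1}L.$$
*Then, for all $i\in I$, $k\ge0$ and $t>0$,*
$$|E_ke_i|^2\le C2^{-k(1-\alpha/2)},\qquad|Ve_i|\le C,\qquad\log\mathcal N(T,t\sqrt n)\le Cnt^{-\beta}.\tag{4}$$

*Proof.* We use the regular ellipsoids of Pisier (1989, Chapter 7). For $\beta<2$, every symmetric convex body $U\subset\mathbb R^m$ has an ellipsoid $\mathcal E$ such that, for all $t\ge1$, each of $U$ and $\mathcal E$ is covered by $\exp(C_\beta mt^{-\beta})$ translates of $t$ times the other.

Put $n_k=n2^{-k}$ and $r_k=2^{k/p}\sqrt n$. By (2), $\log\mathcal N(L,tr_k)\le n_kt^{-p}$. Start from $E_0=\mathrm{Id}$, and suppose that $E_k$ has rank at most $n_k$. The ellipsoid $\mathcal E$ of $E_kL$ satisfies $\log\mathcal N(\mathcal E,r_k)\le(C_\beta+1)n_k$. By a comparison of volumes, at most $n_k/2$ of its semi-axes exceed $e^{2(C_\beta+1)}r_k$. Let $E_{k+1}$ project on their span, and put $Q_k=E_k-E_{k+1}$.

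The set $Q_k\mathcal E$ lies in a ball of radius $Cr_k$. Therefore
$$\log\mathcal N(Q_kL,tr_k)\le Cn_kt^{-\beta}$$
for $t\ge C$. For smaller $t$, the same bound follows from (2) and $\beta\ge p$. Consequently $\log\mathcal N(Q_kT,t\sqrt n)\le Cn2^{-k\alpha}t^{-\beta}$. Covering each $Q_kT$ at radius $c2^{-k\alpha/4}t\sqrt n$ gives the last bound in (4).

Finally, $\sum_i\sum_k2^{k(1-\alpha/2)}|E_ke_i|^2\le Cn$. Markov's inequality provides $I$ and the first bound, which implies the second. ∎

Let $\Pi$ be the metric projection on $T$. For $\sigma\ge1$ define
$$J_\sigma(y)=\mathbb E\nabla\Pi(y+\sigma g),\qquad O_\sigma(y)=\mathbb E\big[\sigma^2|g|^2-\operatorname{dist}^2(y+\sigma g,T)\big].$$
The map $\Pi$ is $1$-Lipschitz and is the gradient of the convex function $\frac12|x|^2-\frac12\operatorname{dist}^2(x,T)$. Hence $J_\sigma$ is symmetric, $0\preceq J_\sigma\preceq\mathrm{Id}$, and
$$\nabla^2O_\sigma=-2(\mathrm{Id}-J_\sigma).\tag{5}$$

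**Lemma 2.3.** *For $y,y'\in T$, $\sigma\ge1$ and any matrix $S$,*
$$0\le O_\sigma(y)\le Cn\sigma^{1+\epsilon},\qquad\|J_\sigma(y)\|_2^2\le\|J_\sigma(y)\|_1\le C\sigma^{-1+\epsilon},\tag{6}$$
$$\|J_\sigma(y)-J_\sigma(y')\|_2\le\frac{|y-y'|}{\sigma\sqrt n},\tag{7}$$
$$\Big(\sum_{i\in I}S_{ii}^2\Big)^{1/2}\le C\sqrt n\Big(\sigma^{-p/2}\|V^{-1}S\|+\|(\mathrm{Id}-J_\sigma(y))V^{-1}S\|_2\Big).\tag{8}$$

*Proof.* Suppose that $U$ is compact and convex, $x_0\in U$, and $\log\mathcal N(U,r)\le Ar^{-b}$ for all $r$, where $b<2$. We claim that
$$\mathbb E\sup_{x\in U}\big(2\lambda\langle x-x_0,g\rangle-|x-x_0|^2\big)\le C_b(\lambda^2A)^{2/(2+b)}.\tag{9}$$
Let $M$ be the supremum of $\langle x-x_0,g\rangle$ over $x\in U$ with $|x-x_0|\le r$. Dudley's bound gives $\mathbb EM\le C_b\sqrt A\,r^{1-b/2}$. The Poincaré inequality gives $\operatorname{Var}M\le2\pi(\mathbb EM)^2$. By convexity, the supremum in (9) is at most $2\lambda M+\lambda^2M^2/r^2$. Taking $r^{2+b}=\lambda^2A$ proves the claim.

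The left side of (9), with $U=T$, $x_0=y$ and $\lambda=\sigma$, equals $O_\sigma(y)$. Together with (4), this gives the first part of (6).

Let $z=\Pi(y+\sigma g)-y$. Integration by parts gives $J_\sigma(y)=\sigma^{-1}\mathbb Ezg^\top$, and the projection inequality gives $|z|^2\le\sigma\langle g,z\rangle$. Thus
$$\sigma^2\operatorname{tr}J_\sigma(y)=\mathbb E\,\sigma\langle g,z\rangle\le\mathbb E\big(2\sigma\langle g,z\rangle-|z|^2\big)=O_\sigma(y),$$
which completes (6). Bessel's inequality, applied to each coordinate of $\Pi(y+\sigma g)-\Pi(y'+\sigma g)$, gives (7).

For (8), let $w$ be a unit vector supported on $I$. By (4), $D_wV$ has Hilbert–Schmidt norm at most $C$. So $x=D_wV\Pi(y+\sigma g)\in D_wL$ satisfies $\mathbb E|x-\mathbb Ex|^2\le C\sigma^2$, by the Poincaré inequality. Apply (9) to $D_wL$, with $x_0=\mathbb Ex$, $b=p$, $A=n$ and $\lambda=\sigma^{1+p/2}/\sqrt n$. For every orthogonal matrix $R$ we obtain
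$$2\lambda\,\mathbb E\langle x-\mathbb Ex,Rg\rangle\le C\sigma^2.$$
Since $\mathbb Exg^\top=\sigma D_wVJ_\sigma(y)$, this means that $\operatorname{tr}|D_wVJ_\sigma(y)|\le C\sqrt n\,\sigma^{-p/2}$. Now (8) follows from
$$\sum_iw_iS_{ii}=\operatorname{tr}(D_wVJ_\sigma V^{-1}S)+\operatorname{tr}\big(D_wV(\mathrm{Id}-J_\sigma)V^{-1}S\big).\qquad∎$$

For dyadic $\mu$, let $\mathcal S_\mu$ be the set of symmetric matrices $S$ whose nonzero eigenvalues have modulus in $(\mu,2\mu]$, and for which some $y\in T$ satisfies
$$\|(\mathrm{Id}-J_\sigma(y))V^{-1}S\|_2\le3\mu^{2\epsilon}\sqrt\sigma\qquad\text{for all dyadic }\sigma\le\mu.\tag{10}$$

**Lemma 2.4.** *If $\epsilon$ is small enough in terms of $\alpha$, then $\mathbb E\sup_{S\in\mathcal S_\mu}|\operatorname{tr}(S\Xi_I)|\le Cn\mu^{-c}$.*

The proof is in Appendix C. The factor $\mu^{-c}$ makes the sum over scales converge, and this is why no logarithm appears.

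Let $\mathcal S$ be the set of symmetric $S$ for which there are $y\in T$ and a matrix $A$ of rank at most one such that, for all dyadic $\sigma$,
$$\|(\mathrm{Id}-J_\sigma(y))(V^{-1}S-A)\|_2\le\sigma^{1/2+\epsilon},\qquad\|(\mathrm{Id}-J_\sigma(y))A\|_2\le n^{\epsilon/2}\sigma^{1/2+\epsilon}.\tag{11}$$
Put $\Omega=\sup_{S\in\mathcal S}|\operatorname{tr}(S\Xi_I)|$. The next two lemmas together give (3).

**Lemma 2.5.** $\|\Omega\|_{L^q}\le Cn(1+qn^{-\epsilon})^{1/2}$.

*Proof.* Decompose $S\in\mathcal S$ spectrally as $S_0+\sum_\mu S_\mu$. Here $\|S_0\|\le1$, and $S_\mu$ carries the eigenvalues of modulus in $(\mu,2\mu]$. We claim that $S_\mu\in\mathcal S_\mu$.

Each $S_\mu$ is $S$ multiplied on the right by a projection. If $\mu\ge\sqrt n$, adding the two bounds in (11) gives (10). If $\mu<\sqrt n$, split $(\mathrm{Id}-J_\sigma)V^{-1}S_\mu$ into its projections on the range of $(\mathrm{Id}-J_\sigma)A$ and on the orthogonal complement. The first has rank at most one, so its norm $\|\cdot\|_2$ is at most $2\mu/\sqrt n\le2$. The second has norm at most $\sigma^{1/2+\epsilon}$. The claim follows, and Lemma 2.4 gives $\mathbb E\Omega\le Cn$.

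By (6), there is a dyadic $\sigma\le Cn^{1+2\epsilon}$ with $\|J_\sigma(y)\|\le1/2$. Then (11) yields $\|V^{-1}S\|\le Cn^{1+4\epsilon}$. Now (8), with $\sigma\asymp n^{2/(1+p)}$, shows that $\Omega$ has Lipschitz constant at most $Cn^{1-\gamma+4\epsilon}\le Cn^{1-\epsilon/2}$ as a function of $\xi$. Apply (1). ∎

**Lemma 2.6.** $[\Xi_I]_q\le C(1+qn^{-\epsilon})^{1/2}\,\Omega$.

*Proof.* Fix $\xi$, and let $B$ be a Brownian motion in $\mathbb R^n$. Normalize $f$ so that $\zeta=\|\nabla f(B_1)\|_L$ has $\|\zeta\|_{L^{q'}}=1$. Let $M_t$, $U_t$ and $S_t$ be the martingales with terminal values
$$M_1=\frac{1+\zeta}{\mathbb E(1+\zeta)},\qquad U_1=\nabla f(B_1),\qquad S_1=\nabla^2f(B_1).$$
Then $dU=S\,dB$ and $dM=M\langle b,dB\rangle$ for an adapted process $b$. Also $\|U_t\|_L\le2M_t$.

Let $\widetilde{\mathbb E}$ denote expectation under the measure with density $M_1$. Under it, $\widetilde B=B-\int b\,dt$ is a Brownian motion. The entropy identity for this drift (see Lehec, 2013) and Jensen's inequality give
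$$\widetilde{\mathbb E}\int_0^1|b_t|^2dt=2\widetilde{\mathbb E}\log M_1\le2q\log\|M_1\|_{L^{q'}}\le2q.\tag{12}$$
Put $\widetilde S=S/(2M)$ and $Y=V^{-1}U/(2M)$. Under the new measure, $Y$ is a martingale with values in $T$, and
$$dY=\Theta\,d\widetilde B,\qquad\Theta=V^{-1}\widetilde S-Yb^\top.$$

Let $\theta\in[1/4,1/2]$. Apply Itô's formula to $O_\sigma(\theta Y_t)$. By (5), (6) and $(\mathrm{Id}-J_\sigma)^2\preceq\mathrm{Id}-J_\sigma$,
$$\widetilde{\mathbb E}\int_0^1\|(\mathrm{Id}-J_\sigma(\theta Y_t))\Theta_t\|_2^2\,dt\le C\sigma^{1+\epsilon}.\tag{13}$$
For $y\in T$, the function $\theta\mapsto O_\sigma(\theta y)$ is concave on $[0,1]$, with values in $[0,Cn\sigma^{1+\epsilon}]$. Integrating its second derivative gives
$$\int_{1/4}^{1/2}|(\mathrm{Id}-J_\sigma(\theta y))y|^2\,d\theta\le Cn\sigma^{1+\epsilon}.\tag{14}$$

Define
$$\rho^2(t,\theta)=\sum_{\sigma\text{ dyadic}}\sigma^{-1-2\epsilon}\Big(\|(\mathrm{Id}-J_\sigma(\theta Y_t))\Theta_t\|_2^2+n^{-\epsilon}\|(\mathrm{Id}-J_\sigma(\theta Y_t))Y_tb_t^\top\|_2^2\Big).$$
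By (12)–(14), $\widetilde{\mathbb E}\iint\rho^2\,dt\,d\theta\le C(1+qn^{-\epsilon})$.

For any $r>\rho(t,\theta)$, the matrix $\widetilde S_t/r$ satisfies (11) with $y=\theta Y_t$ and $A=Y_tb_t^\top/r$. Hence $|\operatorname{tr}(\widetilde S_t\Xi_I)|\le\rho(t,\theta)\,\Omega$ for every $\theta$. Since
$$\mathbb E\operatorname{tr}(\Xi_I\nabla^2f(B_1))=2\widetilde{\mathbb E}\int_0^1\operatorname{tr}(\widetilde S_t\Xi_I)\,dt,$$
averaging over $\theta$ and applying the Cauchy–Schwarz inequality completes the proof. ∎

## 3. Lower bounds for the coupling error

Define $\operatorname{disc}_n^*(\mathcal F)$ in the same way as $\operatorname{disc}_n(\mathcal F)$, but with the minimum taken over real vectors with $\sum|a_i|=n$. Clearly $\operatorname{disc}_n^*\le\operatorname{disc}_n$.

**Theorem 3.1.** *For $2\le m\le n$, we have $\sqrt n\,\mathcal C_n(\mathcal F)\ge c\operatorname{disc}^*_m(\mathcal F)$ with an absolute constant $c$. Moreover, for every $\alpha\in(0,1/2)$,*
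$$\operatorname{disc}_n(\mathcal F)\le C\max_{m\le n}(n/m)^\alpha\operatorname{disc}_m^*(\mathcal F).\tag{15}$$

*Proof.* Suppose that $\|\sum a_i\delta_{x_i}\|_{\mathcal F}\ge\lambda\sum|a_i|$ on $\mathbb R^m$, with $\lambda>0$. Let $P$ be uniform on $x_1,\dots,x_m$. Under any coupling,
$$\sqrt n(F_n-G)=\sum_i(N_i-n/m-\zeta_i)\delta_{x_i},$$
where the $N_i$ are integers and the $\zeta_i$ are Gaussian with variance $(n/m)(1-1/m)\ge1/2$. Since $\mathbb E\operatorname{dist}(\zeta_i+n/m,\mathbb Z)\ge c$, the mean norm is at least $c\lambda m$. This proves the first claim.

For (15), it suffices to show that an $\alpha$-balanced norm on $\mathbb R^n$ has a sign vector of norm at most $Cn^\alpha$. We use the partial colouring method of Beck (1981).

By Theorem 2.4, there is a diagonal sign matrix $D$ with $[D]_2\le Cn^\alpha$. Replacing $D$ by $-D$ if necessary, we may assume that the set $A$ of its positive entries has size at most $n/2$. Inequality (16) of Appendix A and two applications of Theorem 2.3 give
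$$W_2\big(\xi,\sqrt2\,D_{1_A}\xi\big)\le Cn^\alpha.$$
The second vector takes at most $2^{n/2}$ values. Hence at least $2^{n/2-1}$ sign vectors lie within $Cn^\alpha$ of a single point.

A Hamming ball of radius $n/20$ has at most $2^{0.29n}$ elements. So for $n\ge5$, two of these sign vectors differ in more than $n/20$ places. Half their difference assigns signs to these places and has norm at most $Cn^\alpha$. Repeat on the remaining coordinates. The bounds form a geometric series, and the last four coordinates cost at most $4$. ∎

*Proof of Theorem 2.2.* Condition 1 implies condition 2 by Theorem 2.1. Condition 2 gives $\operatorname{disc}_m^*=O(\psi(m))$ by Theorem 3.1, and then (15) gives condition 1. By Lemma 2.1, condition 3 is equivalent to $\operatorname{disc}_m^*=O(m^\alpha)$, and hence to condition 1.

Suppose that $\operatorname{disc}_n\asymp\psi(n)$, and allow constants to depend on $\mathcal F$ and $\psi$. By (15) with exponent $\alpha/2$, some $m\le n$ satisfies $(n/m)^{\alpha/2}\operatorname{disc}_m^*\ge c\psi(n)$. But $\operatorname{disc}_m^*\le C(m/n)^\alpha\psi(n)$. Therefore $m\ge cn$ and $\operatorname{disc}^*_m\ge c\psi(n)$. The first claim of Theorem 3.1 finishes the proof. ∎

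For halfspaces, a single distribution attains the worst-case rate. The following bound is in the spirit of Beck (1985).

**Theorem 3.2.** *Let $P=N(0,I_d)$ and $d\ge2$. Every coupling satisfies $\mathbb E\sup_{z,u}|(F_n-G)(H(z,u))|\ge c(d)n^{-1/(2d)}$. For $d\ge3$, every coupling also satisfies $\mathbb E\sup_u|(F_n-G)(H(0,u))|\ge c(d)n^{-1/(2(d-1))}$.*

*Proof.* Here constants depend on $d$. Let $k\ge2$ and $\varphi\in C_c^\infty((0,1)^k)$. Fourier inversion in polar coordinates gives
$$\varphi(x)=\int_{S^{k-1}}\int_{\mathbb R}1\{\langle x,u\rangle\ge t\}\,h_u'(t)\,dt\,du,\qquad h_u(t)=c_k\int_{\mathbb R}|r|^{k-1}\widehat\varphi(ru)e^{irt}dr.$$
The mixing measure is linear in $\varphi$ and has total mass zero. By the bound $\|h_u'\|_{L^1}\le C\|(1+|t|)h_u'\|_{L^2}$ and Plancherel's identity, its total variation is at most $C$ times the $L^2$ Sobolev norm of $\varphi$ of order $(k+1)/2$.

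Take $k=d$ and $\ell=\lceil n^{1/k}\rceil$. Split the unit cube into $\ell^k$ equal cells, and let $\varphi_j$ be a fixed smooth bump rescaled to cell $j$. Every sum $\sum\pm\varphi_j$ has Sobolev norm at most $C\ell^{(k+1)/2}$. Extending $G$ by integration, we get
$$\sum_j|(F_n-G)(\varphi_j)|\le C\ell^{(k+1)/2}\sup_{z,u}|(F_n-G)(H(z,u))|.$$
Cell $j$ is empty with probability at least $c$, and then $F_n(\varphi_j)$ takes one fixed value. On the other hand, $G(\varphi_j)$ is Gaussian with variance at least $c\ell^{-k}$. Each summand therefore has mean at least $c\ell^{-k/2}$, and the first claim follows.

For the second, take $k=d-1$ and use the functions $\operatorname{sign}(x_d)\varphi_j(x'/x_d)$, where $x=(x',x_d)$. Because the mixing measure has mass zero, these are the same mixtures of the halfspaces $\{\langle x',u\rangle\ge tx_d\}$. The density of $X'/X_d$ is bounded above and below on the cube, so the argument is unchanged. ∎

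## 4. Discussion

For exponents $0<\alpha<1/2$, balancing one sum of signs and coupling an entire empirical process have the same cost. Both are determined by the entropy of the convex hull of the class.

Three questions are not settled here.

1. Our constants deteriorate as $\alpha\to0$. For classes of polylogarithmic discrepancy, such as orthants, we obtain $\mathcal C_n=O(n^{\alpha-1/2})$ for every $\alpha>0$, but not the power of the logarithm.
2. Theorem 2.2 concerns the worst case over $P$. *What determines the optimal rate for one fixed distribution?*
3. Our coupling comes from duality and is not explicit. *Can it be sampled efficiently in the setting of Corollary 2.2?*

## Appendix A. Proof of Theorem 2.3

We combine a martingale embedding, as in Eldan, Mikulincer and Zhai (2020), with a transport estimate of the kind used by Ledoux, Nourdin and Peccati (2015). We may assume that $\|\cdot\|_K$ is a norm.

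**Lemma A.1.** *Let $Z_t=Z_0+\int_0^t\Gamma_s\,dB_s$ for $t\le t_1$, where $\Gamma$ is bounded, adapted and diagonal. Let $w:[0,t_1]\to[w_0,1]$ be continuous, with $w_0>0$, and put $v_t=\int_t^{t_1}w$. Assume that $\|[\Gamma_t^2-w(t)\mathrm{Id}]_q\|_{L^q}\le\kappa$ for all $t$. Then, with $g$ independent of $Z$,*
$$W_q\big(Z_{t_1},Z_0+\sqrt{v_0}\,g\big)\le\kappa\sqrt{t_1/w_0}.$$

*Proof.* Let $\nu_t$ be the law of $Z_t+\sqrt{v_t}\,g$. Put
$$a(t)=\frac{\kappa}{2\sqrt{w_0(t_1-t)}},\qquad A=\int_0^{t_1}a=\kappa\sqrt{t_1/w_0}.$$
For $f\in C_c^\infty((0,t_1)\times\mathbb R^n)$, Itô's formula gives
$$\int\nu_t(\partial_tf)\,dt=-\frac12\int\mathbb E\operatorname{tr}\big((\Gamma_t^2-w(t)\mathrm{Id})\nabla^2f(t,Z_t+\sqrt{v_t}\,g)\big)\,dt.$$
Condition on $(Z_t,\Gamma_t)$, apply the definition of $[\cdot]_q$, and use Hölder's inequality. This yields
$$\Big|\int\nu_t(\partial_tf)\,dt\Big|\le A^{1/q}\Big(\iint\|\nabla f\|_L^{q'}\,a(t)\,d\nu_t\,dt\Big)^{1/q'}.$$
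By the Hahn–Banach theorem, there is a vector field $\mathbf u$ with
$$\partial_t\nu_t+\operatorname{div}(a\mathbf u\,\nu_t)=0,\qquad\iint\|\mathbf u\|_K^q\,a\,d\nu_t\,dt\le A.$$

The superposition principle (Ambrosio and Crippa, 2014, Section 3) applies to weakly continuous curves of probability measures that solve a continuity equation with integrable velocity. It provides a random absolutely continuous curve $\eta$ with $\eta_t\sim\nu_t$ and $\dot\eta_t=a(t)\mathbf u(t,\eta_t)$. Hölder's inequality then gives $\mathbb E\|\eta_{t_1}-\eta_0\|_K^q\le A^q$. ∎

For a diagonal sign matrix $D$, take $Z_0=0$, $\Gamma=(\mathrm{Id}+D)^{1/2}$ and $w=t_1=1$. We obtain
$$W_q\big(N(0,\mathrm{Id}+D),N(0,\mathrm{Id})\big)\le[D]_q.\tag{16}$$

Now let $\tau_i$ be the exit time of the coordinate $B^i$ from $(-1,1)$, and realize $\xi_i=B^i_{\tau_i}$. Recall that $\mathbb E\tau_1=1$ and $\mathbb P(\tau_1>t)\asymp e^{-\pi^2t/8}$. For integers $r\ge0$, put
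$$I_r=\{i:\tau_i>r\},\qquad s_r=\mathbb E(\tau_1-r\mid\tau_1>r)\le C,\qquad\xi_i^{(r)}=B^i_{r\wedge\tau_i}+\sqrt{s_r}\,1\{i\in I_r\}g_i.$$
Then $\xi^{(0)}=g$, and $\xi^{(r)}\to\xi$ in $L^q$.

Condition on $I_r$ and on the coordinates outside it. Apply Lemma A.1 in $\mathbb R^{I_r}$ to the Brownian motion restarted at time $r$, with $Z_0=B_r$, $t_1=1+s_{r+1}$, and
$$(\Gamma_t)_{ii}=1\{\tau_i>r+(t\wedge1)\},\qquad w(t)=\mathbb P\big(\tau_1>r+(t\wedge1)\mid\tau_1>r\big)\ge c.$$
Here $v_0=s_r$, so the two laws in the lemma are those of $\xi^{(r+1)}$ and $\xi^{(r)}$. The entries of $\Gamma_t^2-w(t)\mathrm{Id}$ are independent, centered and bounded by one. Symmetrization, the contraction principle and Theorem 2.4 give
$$W_q(\xi^{(r)},\xi^{(r+1)})\le C\big\||I_r|^\alpha+q|I_r|^{\alpha-\epsilon}\big\|_{L^q}.$$

The binomial variable $|I_r|$ has $L^q$ norm at most $C\min(ne^{-r}+q,\ ne^{-r/q})$. Use the first bound for $r\le q\log(2n)$ and the second for larger $r$. Summing over $r$,
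$$W_q(g,\xi)\le C\big(n^\alpha+qn^{\alpha-\epsilon}+q^3\log(2n)\big)\le Cn^\alpha,$$
because $q\le2n^\epsilon$ and $\epsilon<\alpha/4$. ∎

## Appendix B. Proof of Theorem 2.1

Fix $q=2n^\epsilon$. For a finite class $\mathcal F$, we view $\delta_x$ as a vector in $\mathbb R^{\mathcal F}$, equipped with the sup norm.

**Lemma B.1.** *Let $\mathcal F$ be finite, with $\operatorname{disc}^*_m(\mathcal F)\le\psi(m)$ for all $m$. Let $X_i\sim P^i$ be independent, and let $\Sigma$ be the covariance of $S=\sum_{i\le n}(\delta_{X_i}-P^i)$. Then $W_q(S,N(0,\Sigma))\le C\psi(n)$.*

*Proof.* Consider $m$ vectors $u_i$ of the form $(\delta_x-\delta_{x'})/2$. We have $\psi(k)\le\psi(m)(k/m)^\alpha$ for $k\le m$. So by Lemma 2.1, the seminorm $a\mapsto\|\sum a_iu_i\|_{\mathcal F}$ is $\alpha$-balanced after multiplication by $cm^\alpha/\psi(m)$.

Suppose that these vectors are random and independent, with $m\ge n$, and put $\overline\Sigma=\sum\mathbb Eu_iu_i^\top$. We claim that
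$$\Big\|W_q\Big(\operatorname{Law}\Big(\sum\xi_iu_i\,\Big|\,u\Big),\,N(0,\overline\Sigma)\Big)\Big\|_{L^q}\le C\psi(m).\tag{17}$$
Let $u_{i1}=u_i,u_{i2},\dots$ be independent copies, and put $\Sigma_j=2^{-j}\sum_i\sum_{l\le2^j}u_{il}u_{il}^\top$. By Theorem 2.3, the conditional law in (17) is within $C\psi(m)$ of $N(0,\Sigma_0)$.

The law of $(\Sigma_j,\Sigma_{j+1})$ is unchanged if $\Sigma_j$ is formed by selecting one vector from each pair $(u_{il},u_{i,l+2^j})$ with a fair coin. The laws $N(0,\Sigma_j)$ and $N(0,\Sigma_{j+1})$ are then the images of $N(0,\mathrm{Id}+D)$ and $N(0,\mathrm{Id})$ under the map $a\mapsto2^{-(j+1)/2}\sum a_{il}u_{il}$, where $D=\operatorname{diag}(\xi,-\xi)$. Apply (16), and Theorem 2.4 to each half of $D$:
$$\big\|W_q(N(0,\Sigma_j),N(0,\Sigma_{j+1}))\big\|_{L^q}\le C2^{-j/2}\psi(2^jm)\le C2^{-j(1/2-\alpha')}\psi(m).$$
Since $\Sigma_j\to\overline\Sigma$ almost surely, summation proves (17).

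Next let $X_{il}$ be independent copies of $X_i$, and put $S_j=2^{-j}\sum_i\sum_{l\le2^j}(\delta_{X_{il}}-P^i)$. Random swaps within the pairs $(X_{il},X_{i,l+2^j})$ show that $S_j$ has the law of
$$S_{j+1}+2^{-j}\sum_i\sum_{l\le2^j}\xi_{il}\,\frac{\delta_{X_{il}}-\delta_{X_{i,l+2^j}}}2.$$
Condition on the observations. By (17), the last sum can be replaced by an independent $N(0,2^{-j-1}\Sigma)$ vector at a cost of $C2^{-j}\psi(2^jn)$ in $W_q$.

The same bound therefore holds for consecutive terms of the sequence $\operatorname{Law}(S_j)*N(0,(1-2^{-j})\Sigma)$. This sequence starts at the law of $S$ and converges in $W_q$ to $N(0,\Sigma)$. Summing over $j$ proves the lemma. ∎

**Lemma B.2.** *Suppose that $\operatorname{disc}_m(\mathcal F)\le\psi(m)$ for all $m$. Then the class $\mathcal F'$ of functions $(x,i)\mapsto f(x)1\{i\le k\}$, with $f\in\mathcal F$ and $k\in[n]$, satisfies $\operatorname{disc}_m^*(\mathcal F')\le C\psi(m)$.*

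*Proof.* Order the $m$ given points by their second coordinate, and write $\|a\|=\|\sum a_i\delta_{x_i}\|_{\mathcal F}$. Let $2^h\le m<2^{h+1}$. At level $l\in\{0,\dots,h\}$, cut $[m]$ into consecutive blocks of length $2^{h-l}$, the last one possibly shorter. Every initial segment of $[m]$ is a union of at most one block from each level.

Let $z\in\{0,\pm1\}^m$ be supported on a block $A$. Choose signs $\chi$ on its support with $\|\chi\|\le\psi(|A|)$. One of the two vectors $z'=(z\pm\chi)/2$ has at most half as many nonzero entries as $z$, and $\|z-2z'\|\le\psi(|A|)$. By iteration, for each dyadic $\lambda$ we find $z^*\in\{0,\pm1\}^A$ with at most $|A|/\lambda$ nonzero entries and $\|z-\lambda z^*\|\le\lambda\psi(|A|)$.

Given $z\in\{\pm1\}^m$, do this on every block of level $l$, with a dyadic $\lambda_l\asymp\lambda_*2^{l\alpha/2}$. The outcome at level $l$ takes at most $(2e\lambda_l)^{m/\lambda_l}$ values. If $\lambda_*$ is a large constant, there are at most $2^{m/2}$ joint outcomes over all levels.

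Thus at least $2^{m/2}$ sign vectors share an outcome, and two of them differ in more than $m/20$ places. Their difference has $\ell_1$ norm at least $m/10$. Its restriction to any initial segment has norm at most
$$\sum_l2\lambda_l\psi(2^{h-l})\le C\psi(m)\sum_l2^{-l\alpha/2}\le C\psi(m).\qquad∎$$

For finite $\mathcal F$, apply Lemma B.1 to $\mathcal F'$ and the observations $(X_i,i)$. This gives a coupling with $\|\Delta_n\|_{L^q}\le C\psi(n)$.

For countable $\mathcal F$, exhaust the class by finite subclasses. Extend each coupling to the two arrays $(f(X_i))$ and $(G_i(f))$ in the Polish space $\mathbb R^{\mathcal F\times[n]}$. The marginals are fixed, so a subsequence converges weakly. The bound survives because $\Delta_n$ is lower semicontinuous. To realize the limit, sample the $X_i$, and then sample the Gaussian array from its conditional law given $(f(X_i))$. Markov's inequality gives the tail bound.

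Finally, carry out the construction independently on the blocks $2^j\le i<2^{j+1}$. The failure probabilities are summable, and $\sum_{j\le J}\psi(2^j)\le C\psi(2^J)$. The Borel–Cantelli lemma gives the almost sure claim. ∎

## Appendix C. Proof of Lemma 2.4

In this appendix, $x\lessapprox y$ means $x\le C\mu^{C_0\epsilon}y$. The constant $C$ may depend on $\alpha$ and $\epsilon$, but $C_0$ is absolute. The parameters $\sigma$, $\lambda$ and $\Lambda$ are rounded down to dyadic numbers.

Let $S\in\mathcal S_\mu$, let $y$ be as in (10), and put $\Theta=V^{-1}S$, so that $\|\Theta\|\le2\mu$. By (8) with $\sigma=\mu^{2/(1+p)}$,
$$\Big(\sum_{i\in I}S_{ii}^2\Big)^{1/2}\lessapprox\sqrt n\,\mu^{1/2-\gamma}.\tag{18}$$
For dyadic $\sigma\le\nu\le\mu$, fix a net $\mathcal M(\sigma,\nu)\subset T$ of radius $\sqrt n\,\sigma^{3/2}/\nu$. By (4) and $2-\beta\le4\epsilon$, it can be chosen with
$$\log|\mathcal M(\sigma,\nu)|\lessapprox n\nu^2/\sigma^3.\tag{19}$$

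Suppose that $R$ is an orthogonal projection with $\|\Theta R\|\le2\nu$, and let $y'$ be the net point nearest to $y$. Then
$$\|(\mathrm{Id}-J_\sigma(y'))\Theta R\|_2\lessapprox\sqrt\sigma,\qquad\|\Theta R\|_2\lessapprox\sqrt\nu.\tag{20}$$
The first bound follows from (7) and (10). The second follows from (6) and (10), because
$$\|\Theta R\|_2\le\|(\mathrm{Id}-J_\nu(y))\Theta\|_2+2\nu\|J_\nu(y)\|_2.$$

Set $\Lambda=2^{k_0}=\mu^{\gamma/8}$, $\delta=\Lambda^{-\alpha/4}$ and $Q=\mathrm{Id}-E_{k_0}$. Note that $\|QV\|\le\sqrt\Lambda$.

**Step 1: the terms involving $E_{k_0}$.** Fix any $I'\subseteq I$ and write $\Xi=\Xi_{I'}$. We show that
$$\mathbb E\sup_{S\in\mathcal S_\mu}|\operatorname{tr}(S(\Xi-Q\Xi Q))|\lessapprox n\delta^{1/4}.\tag{21}$$
Because $S$ is symmetric, the trace equals $2\operatorname{tr}(\Theta^\top Z)$, where
$$Z=\sum_{l\ge k_0}V_l\,\Xi\,Q_l,\qquad V_l=V\Big(\sum_{k<l}Q_k+\tfrac12Q_l\Big).$$
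Here $\|V_l\|^2\le2^{l(1-\alpha)}$ and $ZZ^\top=\sum_{l\ge k_0}V_l\Xi Q_l\Xi V_l$. So (4) gives
$$\mathbb EZZ^\top\preceq C\delta^2\,\mathrm{Id},\qquad\|Z\|_2\le C\delta|\xi|/\sqrt n,\tag{22}$$
where the second bound holds for all real vectors $\xi$.

The noncommutative Khintchine inequality (Lust-Piquard, 1986) states that
$$\mathbb E\Big\|\sum\xi_iA_i\Big\|_r\le C_r\Big\|\Big(\sum A_i^2\Big)^{1/2}\Big\|_r$$
for symmetric $A_i$ and $2\le r<\infty$. With $A_i=E_ke_ie_i^\top E_k$ and (4), it gives $\mathbb E\|E_k\Xi E_k\|_r\le C_r2^{-k(1-\alpha/2)/2}$. The matrix $Q_kZ$ is $2^{k(1-\alpha)/2}E_k\Xi E_k$ multiplied on each side by a contraction. Summing over $k$, we get
$$\mathbb E\|Z\|_{1/\epsilon}\le C.\tag{23}$$

Put $\lambda=\delta^{-1/2}$. By the singular value decomposition,
$$\Theta=\Theta_0+\sum_{\lambda\le\nu\le\mu}\Theta R_\nu,$$
where $\nu$ is dyadic, $\|\Theta_0\|\le\lambda$, and $R_\nu$ projects on the right singular vectors with singular values in $(\nu,2\nu]$. By (22), $|\operatorname{tr}(\Theta_0^\top Z)|\le Cn\lambda\delta$.

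Fix $\nu$. Let $\sigma=\nu/\lambda$ and $J=J_\sigma(y')$, with $y'\in\mathcal M(\sigma,\nu)$ as in (20). By (20), $R_\nu$ has rank $\lessapprox n/\nu$. Hölder's inequality, with exponents $2$, $(1/2-\epsilon)^{-1}$ and $1/\epsilon$ for the factors $(\mathrm{Id}-J)\Theta R_\nu$, $R_\nu$ and $Z$, gives
$$|\operatorname{tr}((\Theta R_\nu)^\top(\mathrm{Id}-J)Z)|\lessapprox n\lambda^{-1/2}\|Z\|_{1/\epsilon}.$$
Also $|\operatorname{tr}((\Theta R_\nu)^\top JZ)|\lessapprox n\sqrt\nu\,\|JZ\|_2$.

For fixed $y'$, the variable $\|J_\sigma(y')Z\|_2$ has mean $\lessapprox\delta\sigma^{-1/2}$, by (6) and (22). It is convex and $(C\delta/\sqrt n)$-Lipschitz in $\xi$. Hence (1) and (19) give
$$\mathbb E\max_{y'}\|J_\sigma(y')Z\|_2\lessapprox\delta\sigma^{-1/2}+\delta\nu\sigma^{-3/2}\le2\delta\lambda^{3/2}\nu^{-1/2}.$$
There are $\lessapprox1$ values of $\nu$. Using (23), the left side of (21) is
$$\lessapprox n\big(\lambda\delta+\lambda^{-1/2}+\delta\lambda^{3/2}\big)\le Cn\delta^{1/4}.$$

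**Step 2: one net point.** Now take $\sigma=\mu^{1-\gamma/2}$, and fix $y'\in\mathcal M(\sigma,\mu)$. Let $\mathcal S(y')$ consist of those $S\in\mathcal S_\mu$ whose point $y$ has $y'$ as its nearest net point. For these matrices, (20) holds with $R=\mathrm{Id}$ and $\nu=\mu$.

Put $h=QVJ_\sigma(y')$, with rows $h_i$. By (6), $\|h\|_2^2\lessapprox\Lambda/\sigma$. So the deterministic set $A=\{i\in I:|h_i|^2>\mu^{-\gamma}\}$ has size $\lessapprox n\Lambda\mu^\gamma/\sigma$. By (18),
$$|\operatorname{tr}(S\Xi_A)|\lessapprox n\sqrt\Lambda\,\mu^{-\gamma/4}.\tag{24}$$
Let $\Xi=\Xi_{I\setminus A}$. In view of (21), it remains to bound $\operatorname{tr}(QSQ\,\Xi)$.

Let $S^+$ be the pseudo-inverse of $S$, so that $\|S^+\|\le1/\mu$. Put
$$X=QV\Theta S^+,\qquad\widetilde X=h\Theta S^+,\qquad M=V^{-1}SV^{-1}.$$
Then $XSX^\top=QSQ$ and $\widetilde XS\widetilde X^\top=hMh^\top$. By (20),
$$\|X\|_2+\|\widetilde X\|_2\lessapprox\sqrt{\Lambda/\mu},\qquad\|X-\widetilde X\|_2\lessapprox\sqrt{\Lambda\sigma}/\mu,\qquad\|M\|_2\lessapprox\sqrt\mu.$$
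Since $\|S\|\le2\mu$, it follows that
$$|\operatorname{tr}((QSQ-hMh^\top)\Xi)|\le n\|QSQ-hMh^\top\|_1\lessapprox n\Lambda\mu^{-\gamma/4}.\tag{25}$$

Finally,
$$\mathbb E\|h^\top\Xi h\|_2^2=\frac1n\sum_{i\in I\setminus A}|h_i|^4\le\mu^{-\gamma}\|h\|_2^2.$$
Therefore
$$\mathbb E\sup_{S\in\mathcal S(y')}|\operatorname{tr}(hMh^\top\Xi)|\lessapprox n\sqrt\mu\;\mathbb E\|h^\top\Xi h\|_2\lessapprox n\sqrt\Lambda\,\mu^{-\gamma/4}.\tag{26}$$
Combining (21) and (24)–(26), we obtain
$$\mathbb E\sup_{S\in\mathcal S(y')}|\operatorname{tr}(S\Xi_I)|\lessapprox n\mu^{-\alpha\gamma/128}.$$

**Step 3: all net points.** Each of these suprema is convex in $\xi$, with Lipschitz constant bounded by (18). By (1) and (19), taking the maximum over $y'\in\mathcal M(\sigma,\mu)$ adds a term that is
$$\lessapprox\sqrt n\,\mu^{1/2-\gamma}\cdot\sqrt n\,\mu\sigma^{-3/2}\le Cn\mu^{-\gamma/4}.$$
Thus
$$\mathbb E\sup_{S\in\mathcal S_\mu}|\operatorname{tr}(S\Xi_I)|\le Cn\,\mu^{C_0\epsilon-\alpha\gamma/128}.$$
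Choosing $\epsilon\le\alpha\gamma/(256C_0)$ completes the proof. ∎
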